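# The Minimax Regret of Log-Concave Densities in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential prediction of arbitrary points in $\mathbb R^d$ under logarithmic loss, against the best log-concave density in hindsight. Apart from an unavoidable logarithmic charge for location and scale, the minimax regret after $n$ rounds has order $n^{1/5}$ for $d=1$, $(n\log n)^{1/3}$ for $d=2$, and $n^{(d-1)/(d+1)}$ for $d\ge3$. The upper and lower bounds agree up to constants depending only on $d$. As a consequence, the log-concave maximum likelihood estimator is minimax optimal up to constants in every dimension. In the plane its squared Hellinger risk has order $n^{-2/3}(\log n)^{1/3}$, which exceeds the previously known lower bound. The proof approximates a log-density by a random function that dominates it in expectation at every point. This cancels the first order approximation error on every data sequence.

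## 1 INTRODUCTION

In sequential probability assignment, a learner and an adversary interact for $n$ rounds. In round $t$ the learner announces a density $q_t$ on $\mathbb R^d$. The adversary reveals a point $x_t$, and the learner pays $-\log q_t(x_t)$. The regret against a density $f$ is
$$R_n(f):=\sum_{t=1}^n\log\frac{f(x_t)}{q_t(x_t)}.$$
The minimax regret $\mathcal R_n(\mathcal F)$ is the smallest bound on $R_n(f)$ that a learner can guarantee for all $f\in\mathcal F$ and all sequences. It is the basic measure of model complexity in universal coding (Shtarkov, 1987).

**The benchmark.** We compete with log-concave densities. These include Gaussian and Laplace laws and uniform laws on convex bodies, and fitting them requires no smoothing parameter. We always take their upper semicontinuous versions. Let $\mathbb B$ be the closed unit ball. For $B\ge3$, define
$$\mathcal F_d(B):=\big\{f\text{ a log-concave density on }\mathbb R^d:\ \max f\le B,\ \ \{f\ge e^{-1}\max f\}\subseteq B\mathbb B\big\}.$$
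Every log-concave density belongs to some $\mathcal F_d(B)$. The parameter $B$ restricts only location and scale.

**Why are arbitrary sequences difficult?** For data drawn from $f$, an error of size $\varepsilon$ in $\log f$ costs about $\varepsilon^2$ per round, because the first order term averages out. An adversary can instead place points where the error has a fixed sign, and the cost becomes $\varepsilon$. Describing a concave function to accuracy $\varepsilon$ takes about $\varepsilon^{-d/2}$ nats, so this reasoning leads only to $n^{d/(d+2)}$. Moreover, log-likelihood ratios within the class are unbounded, even between nearby densities.

**Main question and contributions.** We ask:

> *Can log-concave densities be learned from arbitrary sequences as quickly as from their own samples, and what is the exact rate?*

The answer involves
$$r_d(n):=\begin{cases}n^{1/5},&d=1,\\ (n\log(en))^{1/3},&d=2,\\ n^{(d-1)/(d+1)},&d\ge3.\end{cases}$$

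- A single learner, knowing neither $n$ nor $B$, has regret $O(r_d(n)+\log B)$ against every $f\in\mathcal F_d(B)$ (Theorem 3). Both terms are necessary (Proposition 2).
- For independent log-concave data, the minimax squared Hellinger risk has order $r_d(n)/n$, and maximum likelihood attains it (Corollary 4). This closes the logarithmic gap in the known bounds for that estimator for all $d\ge2$.

To our knowledge, the order of the minimax regret was not previously known in any dimension.

## 2 RELATED WORK

General regret bounds for logarithmic loss use uniform or sequential covers of probabilities, their logarithms, or their square roots (Opper and Haussler, 1999; Cesa-Bianchi and Lugosi, 2001; Bilodeau et al., 2020; Jia et al., 2025). Our class has no finite uniform cover at small scales, since its members can jump across arbitrary convex surfaces. Grünwald and Mehta (2019) allow $L_2$ entropy but need bounded excess losses. For monotone and unimodal distributions on finite alphabets, Acharya et al. (2014) obtain order $n^{1/3}$ up to logarithms.

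For independent log-concave data, Kim and Samworth (2016) proved squared Hellinger lower bounds of order $n^{-4/5}$ for $d=1$ and $n^{-2/(d+1)}$ for $d\ge2$. Maximum likelihood attains the first (see also Doss and Wellner, 2016). For $d\ge2$, the upper bounds we know for it exceed the second by powers of $\log n$ (Kim and Samworth, 2016; Kur et al., 2019; Han, 2021). We share with these works the decomposition into convex level sets. Gao and Wellner (2017) study how a curved boundary affects the entropy of convex functions, for which $d=2$ is the critical case in $L_2$.

Randomly discretizing a log-density to compare it with a code appears in Barron et al. (2008), following Maurey's sampling argument. In online convex optimization, Baby and Wang (2023) cancel the first order error of piecewise linear approximations through optimality conditions. They obtain regret $\tilde O(n^{1/5})$ for smooth exp-concave losses and comparators of bounded second order variation. Wang et al. (2026) achieve a similar cancellation for path length using unbiased random comparators. Our covering by Macbeath regions is the classical one of Ewald et al. (1970) and Bárány and Larman (1988).

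## 3 THE ALGORITHM

**Definition 1.** A *codebook* is a countable list of measurable functions $\psi$, with lengths $L(\psi)\ge0$ satisfying $\sum_\psi e^{-L(\psi)}\le1$.

Codewords can be specified in stages, each stage depending on the earlier ones. The lengths then add. Naming an integer $i$ costs $O(\log(2+|i|))$.

> **Majorant-Mix.** Input: the codebook $\Psi$ of Proposition 10.
> 1. For $\psi\in\Psi$, set $Z_\psi=\int e^\psi$, $p_\psi=e^\psi/Z_\psi$ and $w_1(\psi)\propto e^{-L(\psi)}$.
> 2. In round $t$, predict $q_t=\sum_\psi w_t(\psi)p_\psi$.
> 3. After observing $x_t$, set $w_{t+1}(\psi)\propto w_t(\psi)p_\psi(x_t)$.

The update is ordinary Bayesian averaging, and the work lies in the codebook. A codeword first gives a change of coordinates and inner and outer approximations to some level sets. These determine a family of cells. On each cell, the codeword gives the integer coefficients of a piecewise multilinear function.

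Since $\prod_tq_t(x_t)\ge e^{-L(\psi)}\prod_tp_\psi(x_t)$, every codeword satisfies
$$R_n(p_\psi)\le L(\psi).\tag{1}$$

The predictions are everywhere positive, but may be infinite on a null set. If that set is hit, the regret is $-\infty$ and the learner continues with any positive density. For fixed $n$ and $B$ only finitely many codewords are needed, and restricting to them gives bounded predictions.

## 4 MAIN RESULTS

Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$. We write $|A|$ for volume and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Recall that $H^2\le\mathrm{KL}$. The lower bounds come first and are proved in Appendix C.

**Proposition 2.** *There is a constant $B_d$ such that, for $B\ge B_d$ and $n\ge1$,*
$$\mathcal R_n(\mathcal F_d(B))\gtrsim r_d(n)+\log B,\qquad \inf_{\tilde f}\sup_{f\in\mathcal F_d(B)}\mathbb E_fH^2(\tilde f,f)\gtrsim \frac{r_d(n)}n.$$
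*The infimum is over estimators based on $n$ independent draws from $f$.*

**Theorem 3.** *For every $n\ge1$, every sequence $x_1,\dots,x_n\in\mathbb R^d$, every $B\ge3$ and every $f\in\mathcal F_d(B)$, Majorant-Mix satisfies*
$$R_n(f)\lesssim r_d(n)+\log B.$$

The comparator may depend on the data. Taking it to be the maximum likelihood estimator gives the next result, proved in Appendix B.

**Corollary 4.** *Let $\hat f$ be the maximum likelihood estimator over all log-concave densities, computed from $n\ge2d+2$ independent draws from a log-concave density $f_0$. Then*
$$\mathbb E H^2(\hat f,f_0)\le\mathbb E\,\mathrm{KL}(\hat f\,\|\,f_0)\lesssim r_d(n)/n.$$

**Remark 5 (misspecification).** For independent draws from any distribution, Theorem 3 and Jensen's inequality apply to the estimator $n^{-1}\sum_tq_t$. Its expected excess log loss over any $f\in\mathcal F_d(B)$ is $O((r_d(n)+\log B)/n)$.

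**Remark 6 (three regimes).** For $d=1$, the cost comes from the curvature of $\log f$. For $d\ge3$, it comes from locating the boundary of the support. For $d=2$, about $\log n$ layers near the boundary contribute equally. They share one budget for the variation of $\log f$, which explains the exponent $1/3$ on the logarithm.

### 4.1 Proof Summary of Theorem 3

For any codeword $\psi$, write
$$R_n(f)=\underbrace{R_n(p_\psi)}_{T_1}+\underbrace{n\log Z_\psi}_{T_2}+\underbrace{\sum_{t=1}^n\big(\log f(x_t)-\psi(x_t)\big)}_{T_3}.\tag{2}$$
We will average over a random $\psi$ with $\mathbb E\psi\ge\log f$ everywhere. Then $\mathbb ET_3\le0$ on every sequence, while the random fluctuations enter $T_2$ only at second order. This randomness is used only in the analysis, and all our random codewords take finitely many values.

**Definition 7.** Let $g:E\to[0,1]$. A *random majorant* of $g$ is a random codeword $h$ with $\mathbb Eh(x)\ge g(x)$ for all $x\in E$. Its *cost at intensity* $\lambda$ is
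$$\mathbb EL(h)+\lambda\int_E\big(\mathbb Ee^{h(x)-g(x)}-1\big)\,dx.$$

We use three properties of the cost.

- It is invariant under affine maps if $\lambda|E|$ is held fixed.
- The constant majorant $h\equiv1$ costs at most $(e-1)\lambda|E|$.
- It is subadditive over finite covers that do not depend on $g$. Indeed, assign each point to the first set containing it, and note that the integrand is nonnegative by Jensen's inequality.

The construction has three steps, proved in Appendix A. Put
$$\kappa(N,a):=\log(2+N)+\begin{cases}(Na^2)^{d/(d+4)},&d\le3,\\N^{(2d-3)/(2d+1)},&d\ge4.\end{cases}$$

**Lemma 8 (cubes).** *For each $N>0$ there is a finite codebook of bounded functions on $Q=[0,1]^d$ with the following property. Every concave $g:[-1,2]^d\to[0,1]$ with $\sup g-\inf g\le a\le1$ has a random majorant on $Q$ of cost $\lesssim\kappa(N,a)$ at intensity $N$.*

**Lemma 9 (convex bodies).** *For each convex body $A$ and $N\ge1$ there is a finite codebook of bounded functions in which every concave $g:A\to[0,1]$ has a random majorant of cost $\lesssim r_d(N)$ at intensity $N/|A|$.*

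**Proposition 10 (densities).** *There is a codebook $\Psi$ of real functions on $\mathbb R^d$, each with $Z_\psi<\infty$, with the following property. For all $n\ge1$, $B\ge3$ and $f\in\mathcal F_d(B)$, some random $\psi\in\Psi$ satisfies $\mathbb E\psi\ge\log f$ everywhere and*
$$\mathbb EL(\psi)+n(\mathbb EZ_\psi-1)\lesssim r_d(n)+\log B.$$

*Proof of Theorem 3.* Average (2) over the codeword of Proposition 10. Use (1) for $T_1$, the inequality $\log Z\le Z-1$ for $T_2$, and $\mathbb ET_3\le0$. ∎

## 5 CONCLUSION

We determined the minimax regret of log-concave densities up to constants in each dimension. Its order is the same for arbitrary sequences as for well-specified independent data, and it gives the exact order of the risk of maximum likelihood. We have not optimized the dependence on $d$, and we make no claim that Majorant-Mix is computationally efficient.

## A Analysis

### A.1 Cubes: proof of Lemma 8

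For $N<1$, use the constant majorant. Otherwise take integers $m\ge1$ and $0\le J\le m$ such that $\varepsilon:=4^{-m}$ satisfies $a\le\varepsilon4^J$. They are chosen at the end and named in the codeword. Put $J'=J+m$.

**A deterministic majorant.** Let $b_{j,z}$ be the multilinear hat functions of the grid with spacing $2^{-j}$ in $Q$, and let $I_jg=\sum_zg(z)b_{j,z}$. The numbers $b_{j,z}(x)$ are probabilities with barycenter $x$, so $I_jg\le g$.

Concavity on $[-1,2]^d$ makes $g$ $a$-Lipschitz in each coordinate on $Q$. On an interval, a concave function exceeds its chord by at most the length times the drop in slope. Along a coordinate line in $Q$, the drops total at most $2a$. Interpolation in one coordinate preserves concavity and the Lipschitz bound in the others. Interpolating one coordinate at a time therefore gives
$$\int_Q(g-I_jg)\le2da\,4^{-j}.\tag{3}$$

Set $c_{0,z}=g(z)$ and, for $1\le j\le J'$, set $c_{j,z}=g(z)-I_{j-1}g(z)\ge0$. For $j\ge1$ we have $\sum_zc_{j,z}b_{j,z}=I_jg-I_{j-1}g$.

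Now increase each $c_{J',z}$ by the maximum of $g-I_{J'}g$ over the grid cubes adjacent to $z$. On each grid cube this remainder is nonnegative and concave in each coordinate. A nonnegative concave function on an interval is at most twice its average, so the maximum over a cube is at most $2^d$ times the average.

With the updated coefficients, let $s_j=\sum_zc_{j,z}b_{j,z}$ and $\bar g=\sum_{j=0}^{J'}s_j$. By (3),
$$g\le\bar g\le g+1,\qquad\int_Q(\bar g-g)\lesssim\varepsilon^2,\qquad\int_Qs_j\lesssim\varepsilon4^{J-j}\quad(j\ge1).\tag{4}$$

**Unbiased rounding.** Let $\eta_j=\varepsilon2^{3(j-J)/2}$. Independently round each $c_{j,z}$ to one of the two neighboring multiples of $\eta_j$, preserving its mean. Call the resulting function $h$. Then $\mathbb Eh=\bar g$ and
$$|h-\bar g|\le\sum_{j\le J'}\eta_j\lesssim2^{-m/2}\le1.$$
Each rounded coefficient has variance at most $\min(\eta_j^2,\eta_jc_{j,z})$. Since $b_{j,z}^2\le b_{j,z}$, (4) gives
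$$\int_Q\operatorname{Var}h\le\sum_{j\le J}\eta_j^2+\sum_{j>J}\eta_j\int_Qs_j\lesssim\varepsilon^2.$$
Both $h-\bar g$ and $\bar g-g$ are bounded, so $\mathbb Ee^{h-g}-1\lesssim(\bar g-g)+\operatorname{Var}h$. The integral term of the cost is therefore $O(N\varepsilon^2)$.

**Code length.** Write each rounded coefficient as $\eta_jk$, with $k$ a nonnegative integer. At level $j\ge1$ there are $\asymp2^{jd}$ such integers. By (4), their average expectation is $O(\mu_j)$, where $\mu_j=2^{-7(j-J)/2}$.

Encode them using the geometric law of mean $\mu_j$, which gives $k$ the length $\log(1+\mu_j)+k\log(1+1/\mu_j)$. The expected length of level $j$ is
$$\lesssim2^{jd}(1+|j-J|)\min(1,\mu_j).\tag{5}$$
The $2^d$ integers at level zero are at most $1+2^{7m/2}$. Together with $(m,J)$ they cost $O(m)$.

**Parameters.** For $d\le3$, the sum of (5) is $O(2^{Jd})$. Choose
$$\varepsilon\asymp\max\big\{N^{-1/2},\,a^{d/(d+4)}N^{-2/(d+4)}\big\}$$
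and the least admissible $J$. The cost is $\lesssim N\varepsilon^2+m+(a/\varepsilon)^{d/2}\lesssim\kappa(N,a)$.

For $d\ge4$, take $J=m$. The sum of (5) is $\lesssim m2^{(2d-7/2)m}\lesssim\varepsilon^{-(d-3/2)}$. Choosing $\varepsilon\asymp N^{-2/(2d+1)}$ gives the claim.

In both cases $m\lesssim\log(2N)$ and all $c_{j,z}\le2$, so only finitely many codewords are needed. ∎

### A.2 Covering a convex body by cells

For $x\in A$, let $W(x)=(A-x)\cap(x-A)$ and $u(x)=|W(x)|$. The set $W(x)$ is convex and symmetric. Its translate $x+W(x)\subseteq A$ is the Macbeath region at $x$.

**Lemma 11.** *Suppose $|A|=1$ and $|\{u\le v\}|\lesssim v^{1-\theta}$ for all $v>0$, where $0\le\theta<1$. For $N\ge1$ there is a finite codebook in which every concave $g:A\to[0,1]$ of oscillation $a$ has a random majorant whose cost at intensity $N$ is*
$$\lesssim\sum_{0\le j\le\log_2N}2^{j\theta}\kappa(N2^{-j},a).\tag{6}$$

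*Proof.* Let $\beta=1/(12d)$. If $y=x+\beta w$ with $w\in W(x)$, then
$$(1-\beta)W(x)\subseteq W(y)\subseteq(1+\beta)W(x).\tag{7}$$
For the first inclusion, $y\pm(1-\beta)z\in x+W(x)$ whenever $z\in W(x)$. For the second, if $z\in W(y)$, then
$$x\pm\frac z{1+\beta}=\frac{(y\pm z)+\beta(x-w)}{1+\beta}\in A.$$

Choose a maximal family of points $y_i$ with $u(y_i)\ge1/N$ for which the sets $y_i+\beta W(y_i)$ are disjoint. It is finite by comparison of volumes. If $u(x)\ge1/N$, then $x+\beta W(x)$ meets one of these sets. By (7), $W(x)\subseteq3W(y_i)$, and hence $x\in y_i+4\beta W(y_i)$.

John's theorem gives a centered parallelotope $P_i$ with $P_i\subseteq W(y_i)\subseteq dP_i$. The cells $y_i+P_i/3$ thus cover $\{u\ge1/N\}$, and their threefold dilates lie in $A$. By Lemma 8, cell $i$ costs $\lesssim\kappa(Nu(y_i),a)$.

Consider the indices with $2^{-j-1}<u(y_i)\le2^{-j}$. Their disjoint sets $y_i+\beta W(y_i)$ have volume $\gtrsim2^{-j}$. By (7) they lie in $\{u\le2^{d-j}\}$, so there are $O(2^{j\theta})$ of them.

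Finally, use the constant majorant on $\{u<1/N\}$. It costs $O(N^\theta)$, which the last term of (6) absorbs. ∎

The first assertion of the next lemma is classical (Bárány and Larman, 1988). We include a proof using the rolling ball argument of Schütt and Werner (1990).

**Lemma 12.** *Every convex body of volume one satisfies the hypothesis of Lemma 11 with $\theta=(d-1)/(d+1)$. Triangles in the plane satisfy it with $\theta=1/4$.*

*Proof.* The case $d=1$ is immediate. For $d\ge2$, John's theorem lets us assume $\mathbb B\subseteq A\subseteq d\mathbb B$, changing volumes by a bounded factor. Let $A_s=\{x:x+s\mathbb B\subseteq A\}$, and let $S$ denote surface area. We claim that for $r,s>0$,
$$u(x)\ge c\,s(rs)^{(d-1)/2}\tag{8}$$
on $\partial A_s$, except on a set of surface measure $O(\min(1,r))$.

This is trivial for $r\ge1$. For $r\le s$ it follows from $W(x)\supseteq s\mathbb B$. Suppose $s<r<1$, and let $G$ consist of the points of $\partial A_s$ at distance $r-s$ from $A_r$. Each $x\in G$ lies at depth $s$ in a ball of radius $r$ contained in $A$. Thus $W(x)$ contains a lens of half-thickness $s$ and radius at least $\sqrt{rs}$, which proves (8) on $G$.

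The nearest point projection onto $A_r$ maps $G$ onto $\partial A_r$. To find a preimage of $z\in\partial A_r$, move distance $r-s$ from $z$ toward a nearest point of $\partial A$. The projection is 1-Lipschitz and $A_r\supseteq(1-r)A$. Hence $G$ has measure at least $(1-r)^{d-1}S(A)$. Since $S(A_s)\le S(A)\lesssim1$, the claim follows.

Put $s_0=v^{2/(d+1)}$ and $r=C(s_0/s)^{(d+1)/(d-1)}$, so that the right side of (8) exceeds $v$. The coarea formula gives
$$|\{u\le v\}|\lesssim\int_0^\infty\min\{1,(s_0/s)^{(d+1)/(d-1)}\}\,ds\lesssim s_0.$$

In a triangle, let $x$ have barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$. The two smallest can each be changed by half their value, in either direction, without leaving the triangle. Thus $u(x)\gtrsim\lambda_1\lambda_2\lambda_3$. The function $(\lambda_1\lambda_2\lambda_3)^{-3/4}$ is integrable, so Markov's inequality gives $|\{u\le v\}|\lesssim v^{3/4}$. ∎

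*Proof of Lemma 9 for $d\ne2$.* For $d=1$ we have $\theta=0$, and (6) is $O(N^{1/5})$. For $d\ge3$, the exponent of $N$ in $\kappa$ is $(2d-3)/(2d+1)$, which is smaller than $\theta=(d-1)/(d+1)$. The sum is then $O(N^\theta)$. ∎

### A.3 The plane: proof of Lemma 9 for $d=2$

For a general planar body, (6) gives only $N^{1/3}\log N$. For a triangle $T$, at intensity $\lambda$ and oscillation $a$, it gives cost
$$\lesssim1+(\lambda|T|)^{1/4}+(\lambda|T|a^2)^{1/3}.\tag{9}$$
(When $\lambda|T|<1$, use the constant majorant.) We will cover most of $A$ by triangles whose oscillations are small on average.

**The cells.** Assume $\mathbb B\subseteq A\subseteq2\mathbb B$, so the intensity is $\asymp N$. Using 16 equally spaced rotations of the coordinates, cover $A$ by sets of the form
$$U=\{(x,y):|x|\le1/2,\ 0\le y\le F(x)\},$$
where $F$ is the upper boundary of $A$. It suffices to treat one such set. The function $F$ is concave on $[-1,1]$ with values in $[0,2]$. On $[-1/2,1/2]$ it is therefore 4-Lipschitz, and there it exceeds $1/2$.

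Let $\nu$ be Lebesgue measure plus the measure $-F''$ on $(-1/2,1/2)$. Its mass is at most 9. Let $\xi:[0,1]\to[-1/2,1/2]$ be the quantile function of its normalization. This map is continuous, nondecreasing and onto.

Let $F_k$ interpolate $F$ linearly at the points $\xi(i2^{-k})$. The open interval between consecutive points has $\nu$-measure at most $9\cdot2^{-k}$. Consequently $F_k\le F_{k+1}\le F$ and $F-F_k\lesssim4^{-k}$.

Set $Y_{-1}=0$ and $Y_k=F_k-4^{-k}/2$ for $k\ge0$. Cut the layer between $Y_{k-1}$ and $Y_k$ vertically at the points $\xi(i2^{-k})$. This gives closed trapezoids $T_{k,i}$ for $0\le i<2^k$, of which we discard those with empty interior. They satisfy
$$|T_{k,i}|\lesssim8^{-k},\qquad 4^{-k}/2\le F(x)-y\le C4^{-k}\quad\text{on }T_{k,i}.\tag{10}$$
Let $a_{k,i}$ be the oscillation of $g$ on $T_{k,i}$. We claim that
$$\sum_{k,i}2^{-k}a_{k,i}\lesssim1.\tag{11}$$

**Reduction to level curves.** The trapezoids lie in the interior of $A$, where $g$ is continuous. Fix $s\in(0,1)$, and let $D$ be the closure of $U\cap\{g>s\}$. Every trapezoid on which $\min g<s<\max g$ meets $\partial D$. By integration over $s$, it suffices to bound the sum of $2^{-k}$ over the trapezoids meeting $\partial D$ by a constant.

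The boundary of the compact convex set $D$ consists of a concave graph, a convex graph, and at most two vertical segments. A vertical segment meets at most two trapezoids in each layer, and so contributes $O(1)$. For either graph $y=G(x)$, put $\Delta=F-G\in[0,2]$.

**The function $\sqrt\Delta$ has total variation $O(1)$.** If $G$ is convex, then $\Delta$ is concave and the assertion is clear. Suppose $G$ is concave. To bound the variation along a finite grid, replace $F$ and $G$ by their linear interpolants on that grid. Then $\mu=-F''$ has mass at most 8, and $\Delta''\ge-\mu$.

Split the domain into closed intervals on which $\Delta$ is alternately nondecreasing and nonincreasing. Each interval $I$, except possibly the first and last, has a local maximum of $\Delta$ at one end. The derivative changes sign there, so $\Delta''\ge-\mu$ implies $|\Delta'|\le\mu(I)$ on $I$. The change in $\sqrt\Delta$ over $I$ is thus at most $\sqrt{|I|\mu(I)}$.

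Each point belongs to at most two intervals, so by Cauchy–Schwarz these changes sum to at most 4. The first and last intervals add at most $2\sqrt2$.

**Counting crossings.** It follows that the continuous curve $\sigma\mapsto(\sigma,\sqrt{\Delta(\xi(\sigma))})$ has length $O(1)$. By (10), if the graph of $G$ meets $T_{k,i}$, this curve meets the rectangle
$$[i2^{-k},(i+1)2^{-k}]\times[2^{-k}/\sqrt2,\,C2^{-k}].$$
Enlarge each such rectangle by distance $2^{-k}/2$. The enlarged rectangles have bounded overlap. Each contains either a piece of the curve of length $2^{-k}/2$, or the entire curve. Only $O(1)$ of them can contain the entire curve. The sum of their weights $2^{-k}$ is therefore $O(1)$, which proves (11).

**Total cost.** Use the layers $k\le k_*:=\lceil\log_8N\rceil$. The rest of $U$ has area $O(N^{-2/3})$, and the constant majorant costs $O(N^{1/3})$ there. Split each trapezoid into two triangles. By (9) and (10), their total cost is
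$$\lesssim\sum_{k\le k_*}2^k\big(1+(N8^{-k})^{1/4}\big)+N^{1/3}\sum_{k\le k_*}\sum_i2^{-k}a_{k,i}^{2/3}.$$
The first sum is $O(N^{1/3})$. By Hölder's inequality and (11), the double sum is at most
$$(k_*+1)^{1/3}\Big(\sum_{k,i}2^{-k}a_{k,i}\Big)^{2/3}\lesssim(\log(eN))^{1/3}.\qquad∎$$

### A.4 Densities: proof of Proposition 10

Let $M=\max f$, attained at $x_0$. Put $\varphi=\log(M/f)$ and $K_k=\{\varphi\le k\}$. Convexity gives $K_k\subseteq x_0+k(K_1-x_0)$ for real $k\ge1$. Hence
$$e^{-1}M|K_1|\le1\le M|K_1|\sum_{k=1}^\infty k^de^{1-k},\qquad\text{so }M|K_1|\asymp1.\tag{12}$$

**Coordinates.** We may take $B$ to be an integer. Let $z+T\mathbb B$ be the John ellipsoid of $K_1$, so that $K_1\subseteq z+dT\mathbb B$. Since $K_1\subseteq B\mathbb B$ and $|K_1|\gtrsim1/B$, the singular values of $T$ lie in $[cB^{-d},B]$.

Round the entries of $z$ and $T$ to multiples of $c'B^{-d}$, for a small constant $c'$. The codeword names $n$, $B$ and the rounded affine map, at cost $O(\log(nB))$. Pull $f$ back by this map, including the Jacobian. Doing the same to $e^\psi$ preserves both conclusions of the proposition. We may thus assume
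$$M\asymp1,\qquad K_k\subseteq Ck\mathbb B\quad(k\ge1),\qquad f(x)\le Ce^{-|x|/C}.\tag{13}$$
Also name a number $M'\in[M,(1+1/n)M]$, at cost $O(\log(en))$.

**Level sets.** Bronshtein's (1976) theorem states that, for $d\ge2$ and $0<\delta\le1$, the compact convex subsets of $\mathbb B$ have a $\delta$-net in Hausdorff distance, consisting of convex sets, of log-cardinality $O(\delta^{-(d-1)/2})$. For $d=1$ the log-cardinality is $O(\log(2/\delta))$.

If $K^\circ$ is a net element within distance $\delta$ of $K$, then
$$\{x:x+\delta\mathbb B\subseteq K^\circ\}\subseteq K\subseteq K^\circ+\delta\mathbb B.$$
The inner and outer sets are convex, and their volumes differ by $O(\delta)$.

For $1\le k\le k_*:=\lfloor\log n\rfloor+1$, let $n_k=ne^{1-k}\ge1$. Apply this construction to $K_k/(Ck)$ with $\delta=n_k^{-2/(d+1)}$. At cost $O(r_d(n_k))$, it names convex sets satisfying
$$A_k\subseteq K_k\subseteq A_k',\qquad n_k|A_k'\setminus A_k|\lesssim k^dr_d(n_k).\tag{14}$$
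If $A_k$ has empty interior, replace it by the empty set.

The function $g_k=\min(1,k-\varphi)$ is concave on $A_k$, with values in $[0,1]$. Since $|A_k|\lesssim k^d$, Lemma 9 gives it a random majorant $h_k$ of cost $O(k^dr_d(n_k))$ at intensity $n_k$. Its codebook depends only on objects already named.

**The codeword.** Let $D_k=A_k'\setminus\bigcup_{j<k}A_j'$, and define
$$\psi(x)=\begin{cases}\log M'-k+h_k(x),&x\in D_k\cap A_k,\\ \log M'-k+1,&x\in D_k\setminus A_k,\\ \log\big(C\min\{1/n,e^{-|x|/C}\}\big),&x\notin\bigcup_kA_k'.\end{cases}$$
On $D_k$ we have $\varphi\ge k-1$. In particular, $\log f=\log M-k+g_k$ on $D_k\cap A_k$. Outside all the $A_k'$ we have $\varphi>k_*>\log n$. Together with (13), these facts give $\mathbb E\psi\ge\log f$ everywhere.

On $D_k\cap A_k$ we have $nf\lesssim n_k$, and therefore
$$n\,\mathbb Ee^\psi\le(n+1)f+Cn_k\big(\mathbb Ee^{h_k-g_k}-1\big).$$
The contribution of $D_k\setminus A_k$ to $n\mathbb EZ_\psi$ is bounded by (14). The outer region contributes $O(\log^d(en))$. Adding the code lengths gives
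$$\mathbb EL(\psi)+n(\mathbb EZ_\psi-1)\lesssim\log B+\log^d(en)+\sum_{k\le k_*}k^dr_d(n_k).$$
Since $r_d(n_k)\le e^{(1-k)/5}r_d(n)$, this is $O(r_d(n)+\log B)$. ∎

## B Proof of Corollary 4

Almost surely, $\hat f$ exists, is unique, and is supported on the convex hull of the sample $X_1,\dots,X_n$ (Cule et al., 2010). It is affine equivariant, so we may assume that $f_0$ satisfies (13).

For $0<s<1$, compare the likelihood of $\hat f$ with that of the log-concave density proportional to $\hat f^{1-s}f_0^s$. This gives
$$\frac1n\sum_i\log\frac{\hat f(X_i)}{f_0(X_i)}\ge-\frac1s\log\int\hat f^{1-s}f_0^s.$$
The right side is a Rényi divergence, and it tends to $\mathrm{KL}(\hat f\|f_0)$ as $s\downarrow0$. The resulting inequality is known (Dümbgen et al., 2011).

Let $\hat M=\max\hat f$ and $\hat B=3+\hat M+\max_i|X_i|$. Then $\hat f\in\mathcal F_d(\hat B)$, and Theorem 3 yields
$$n\,\mathrm{KL}(\hat f\|f_0)\le\sum_i\log\frac{q_i(X_i)}{f_0(X_i)}+C\big(r_d(n)+\log\hat B\big).$$
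The sum has nonpositive expectation. It remains to prove $\mathbb E\log\hat B\lesssim\log n$. By (13), only $\hat M$ needs attention.

Summing over level sets as in (12) gives $\int\hat f^{1/2}\lesssim\hat M^{-1/2}$. Comparison with the density proportional to $\hat f^{1/2}$ then shows that
$$\frac1n\sum_i\log\hat f(X_i)\ge-2\log\int\hat f^{1/2}\ge\log\hat M-C.$$
At least $n/2\ge d+1$ sample points therefore lie in $\{\hat f\ge e^{-2C}\hat M\}$. This is a convex set of volume at most $e^{2C}/\hat M$. Hence $\hat M\lesssim1/V$, where $V$ is the least volume of a simplex spanned by $d+1$ sample points.

By (13), a sample point lies within distance $s$ of a given hyperplane with probability $O(s)$. The volume of a simplex is the product of its $d$ successive heights divided by $d!$. A union bound gives $\mathbb P(V\le s^d/d!)\lesssim n^{d+1}s$. Integrating this tail yields $\mathbb E\log(1+1/V)\lesssim\log n$. ∎

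## C Proof of Proposition 2

The minimax risk is nonincreasing in $n$, so it suffices to bound it for large $n$. We construct uniformly bounded log-concave functions $\gamma_\omega$ supported on $\mathbb B$, indexed by $\omega\in\{0,1\}^m$ with $m\asymp r_d(n)$, such that:

1. Each bit affects only its own region, and these regions are disjoint.
2. Changing one bit changes $\sqrt{\gamma_\omega}$ by squared $L_2$ distance $\asymp1/n$.
3. All the functions agree on a set on which their integral is $\gtrsim1$.

**The case $d=1$.** Start with $e^{-x^2}$ on $[-1,1]$. Divide $[0,1]$ into $\asymp n^{1/5}$ equal intervals. On each interval, the bit decides whether to add a rescaled copy of a fixed smooth bump, of height $cn^{-2/5}$, to the exponent. For small $c$, the exponent remains concave.

**The case $d\ge3$.** Start with the indicator of $\mathbb B$. There are $\asymp n^{(d-1)/(d+1)}$ disjoint caps of height $n^{-2/(d+1)}$, each of volume $\asymp1/n$. Each bit decides whether to remove one cap, and the remaining set is convex. These first two cases recover the lower bounds of Kim and Samworth (2016).

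**The case $d=2$.** Put $\ell=\lfloor\frac12\log_4n\rfloor$ and start with
$$\gamma(x)=(1-|x|^2)^{1/\ell},\qquad -\nabla^2\log\gamma(x)=\frac1\ell\left(\frac{2I}{1-|x|^2}+\frac{4xx^\top}{(1-|x|^2)^2}\right).$$
For $2\le k\le\ell$, let $\delta=4^{-k}$ and consider the annulus $\delta<1-|x|^2<2\delta$. These annuli are disjoint, and $1/4\le\gamma\le1$ on them.

Each annulus contains $\asymp\delta^{-1/2}$ disjoint rectangles with radial side $c\delta$ and tangential side $c\sqrt\delta$. In the radial and tangential coordinates of one rectangle, $x_1\ge1/2$ and $|x_2|\le\sqrt\delta$. Thus $w_1^2\lesssim(x\cdot w)^2+\delta w_2^2$ for every vector $w$, and
$$-w^\top\nabla^2\log\gamma(x)\,w\gtrsim\frac1\ell\left(\frac{w_1^2}{\delta^2}+\frac{w_2^2}\delta\right).\tag{15}$$

Choose $\rho$, the reciprocal of an integer, with $\rho^6\asymp\ell^2/(n\delta^{3/2})$. This is possible for large $n$ because $\delta\ge n^{-1/2}$. Divide each rectangle into $\rho^{-2}$ similar pieces. On each piece, one bit decides whether to add a rescaled smooth bump of height $c'\rho^2/\ell$ to $\log\gamma$. By (15), concavity is preserved for small $c'$.

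A bit changes $\sqrt\gamma$ by squared distance $\asymp(\rho^2/\ell)^2\rho^2\delta^{3/2}\asymp1/n$. Each annulus carries $\asymp\delta^{-1/2}\rho^{-2}\asymp(n/\ell^2)^{1/3}$ bits. Hence $m\asymp(n\ell)^{1/3}\asymp r_2(n)$. The disc of radius $1/2$ is unchanged.

**Estimation.** Let $f_\omega=\gamma_\omega/Z_\omega$, where $Z_\omega=\int\gamma_\omega\asymp1$. These densities lie in $\mathcal F_d(B_d)$ for a suitable $B_d$. Normalizing increases $L_2$ distances between square roots by at most a constant factor.

Conversely, restricting to the common set in property 3 gives $|Z_\omega^{-1/2}-Z_{\omega'}^{-1/2}|\lesssim H(f_\omega,f_{\omega'})$. The triangle inequality then gives $\|\sqrt{\gamma_\omega}-\sqrt{\gamma_{\omega'}}\|_2\lesssim H(f_\omega,f_{\omega'})$. Therefore
$$H^2(f_\omega,f_{\omega'})\asymp\|\omega-\omega'\|_1/n.$$

The $n$-fold products of neighboring densities have Hellinger affinity bounded away from zero. By Assouad's lemma (Tsybakov, 2009, Chapter 2), every estimator of $\omega$ therefore has worst-case expected Hamming error $\gtrsim m$. Rounding a density estimator to the nearest $f_\omega$ proves the risk bound $\gtrsim m/n$.

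**Regret.** Suppose a learner guarantees regret $R$ against $\mathcal F_d(B)$. Run it on independent draws from $f_\omega$, and set $\bar q=n^{-1}\sum_tq_t$. By convexity,
$$\mathbb EH^2(\bar q,f_\omega)\le\mathbb E\,\mathrm{KL}(f_\omega\|\bar q)\le R/n.$$
Thus $R\gtrsim r_d(n)$.

Finally, for $B_d$ large enough, $B\mathbb B$ contains at least $\sqrt B$ disjoint unit cubes. Their uniform densities belong to $\mathcal F_d(B)$. The learner's joint density gives mass at most $B^{-1/2}$ to the $n$-fold product of one of these cubes. Some sequence in that cube therefore forces regret at least $\frac12\log B$. Averaging the two bounds on $R$ completes the proof. ∎
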